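\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[square]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\post}{post}

\title{The Information Lost by a Closed-Form Estimator\\ in Gamma Regression}
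\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In gamma regression with small dispersion $\varphi$, least squares on the log responses is a closed-form substitute for the maximum likelihood estimator. We ask whether it is also a substitute for the data. For known dispersion with $\varphi(\log n)^2\to0$, we find asymptotically exact formulas for its Le Cam deficiency and for the error that it causes in the posterior distribution. The formulas hold uniformly over all design matrices, with no restriction on the number $k$ of coefficients or on the leverages. The two losses have different thresholds. For Gaussian covariates, the posterior is preserved precisely when $k\ll1/\varphi$, whereas the deficiency vanishes precisely when $k\ll\min(\varphi^{-2},\sqrt{n/\varphi})$. We also find the smallest deficiency of any equivariant estimator, which is an explicit function of Efron's statistical curvature. Finally, we exhibit designs on which the closed-form estimator is asymptotically sufficient and the exact maximum likelihood estimator is not.
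\end{abstract}

\tableofcontents

\section{Introduction}

Positive responses with a constant coefficient of variation are commonly modeled by gamma regression. Under the log link, the vector of log responses is
\begin{equation}\label{eq:model}
y=X\beta+\varepsilon,
\end{equation}
where $X\in\R^{n\times k}$ has full column rank and the variables $e^{\varepsilon_i}$ are independent and gamma distributed with mean $1$ and variance $\varphi$. The maximum likelihood estimator (MLE) $\hat\beta$ generally requires iteration. \citet{TZ} truncate the likelihood equations in the regime $\varphi=\varphi_n\to0$ and arrive at
\[
\tilde\beta\coloneqq(X^\intercal X)^{-1}X^\intercal y .
\]
For fixed $k$ and bounded designs, they show that $\tilde\beta$ is an approximate MLE and that, after a correction of the intercept and under a rate condition, it has the limiting distribution of $\hat\beta$.

Part of the case for the MLE is that it is asymptotically sufficient. In this paper, we ask whether its surrogate has the same property: \emph{how much is lost by keeping $\tilde\beta$ and discarding the data, and for which designs does the loss vanish?} We consider two losses. The deficiency $\dfc(\tilde\beta)$ of \citet{LeCam} measures how well the data can be simulated from $\tilde\beta$, and so controls every decision problem with a bounded loss function. The posterior loss $\post(\tilde\beta)$ is the expected total variation distance between the flat-prior posteriors given $y$ and given $\tilde\beta$.

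Paired observations already show that these are different requirements. Suppose that there are $k$ pairs, each with its own mean. The MLE consists of the logarithms of the arithmetic means, and is exactly sufficient, while $\tilde\beta$ uses the geometric means. With $\Phi$ the standard normal distribution function, put
\[
\Psi(x)\coloneqq2\Phi\bigl(\sqrt{x/8}\bigr)-1 .
\]
Our results give
\[
\post(\tilde\beta)=\Psi(\varphi k/2)+o(1)
\quad\text{and}\quad
\dfc(\tilde\beta)=\Psi(\varphi^2k/16)+o(1).
\]
When $\varphi^{-1}\ll k\ll\varphi^{-2}$, the geometric means are therefore as good as the data for every bounded decision problem, although the posterior that they produce is asymptotically singular with respect to the true one.

For a general design, let $H$ be the hat matrix and $h_i\coloneqq H_{ii}$ the leverages, and set
\begin{equation}\label{eq:LA}
L\coloneqq\sum_ih_i(1-h_i)
\quad\text{and}\quad
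A\coloneqq\sum_ih_i^2-\sum_{i,j}H_{ij}^3 .
\end{equation}
Theorem~\ref{thm:LS} shows that the posterior loss of $\tilde\beta$ is $\Psi(\varphi L)+o(1)$. Its deficiency is $\Psi(\Lambda)+o(1)$, where $\Lambda\asymp\varphi A+\varphi^2L$ is the mean squared norm of the positive part of an explicit Gaussian matrix. Theorem~\ref{thm:best} shows that the smallest deficiency among equivariant estimators is $\Psi(\varphi A/2)+o(1)$, and that the MLE attains it if $\varphi^2\sum_ih_i^2\to0$. Without this condition, the MLE can be worse than its own surrogate (Proposition~\ref{prop:example}).

The efficiency of least squares under nonnormal errors was studied by \citet{CoxHinkley}, and the gamma and lognormal fits were compared by \citet{Firth}. \citet{Efron} and \citet{Amari} expressed the Fisher information lost by the MLE through statistical curvature. These results concern a fixed number of parameters. For growing $k$, normal and Laplace approximations have been developed by \citet{Portnoy}, \citet{Ghosal}, \citet{TangReid}, and \citet{Katsevich}, among others, under regularity conditions and growth restrictions such as $k^2/n\to0$. Our formulas also cover designs for which the posterior is far from normal, and they give the size of the loss when it does not vanish. Deficiencies between translation experiments were characterized by \citet{Torgersen} and computed for normal linear models by \citet{Swensen}. To our knowledge, neither the limits nor the design-free criteria below were previously known.

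The proofs have two main steps. We first show that, up to a small error, the residuals affect the conditional law of $\tilde\beta$ only through an affine map. This uses the addition formula for the exponential function, together with a commutator identity that keeps every remainder proportional to $\sqrt A$ or $\sqrt L$. We then compute the effect of a small random affine map in total variation. Here we borrow the construction of Stein kernels from a Poincar\'e inequality \citep{CFP}, its iteration \citep{Fathi}, and the approach to normal approximation of \citet{Chatterjee}.

Section~\ref{sec:theory} contains the general results, Section~\ref{sec:examples} applies them to three families of designs, and Section~\ref{sec:discussion} discusses their limitations. The supporting estimates are proved in the appendices.

\section{Theory}\label{sec:theory}

\subsection{Setup}

Throughout, $\varphi=\varphi_n$ is known and the limiting regime is
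\begin{equation}\label{eq:regime}
n\to\infty\quad\text{and}\quad\varphi_n(\log n)^2\to0 .
\end{equation}
This includes $\varphi_n=n^{-\gamma}$ for every $\gamma>0$. The designs $X=X_n$ are arbitrary, so all limits are uniform in the design. The letters $C$ and $c$ denote positive absolute constants when they appear in bounds.

Let $\cE$ be the column space of $X$, let $M\coloneqq I-H$, and let $m$ be the vector with entries $1-h_i$. Products and functions of vectors are taken coordinatewise, and $D_v$ is the diagonal matrix with diagonal $v$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_2\coloneqq(\E\|Z\|_F^2)^{1/2}$ for a random array $Z$. A symmetric matrix has the spectral decomposition $N=N_+-N_-$ into positive and negative parts. The function $N\mapsto\|N_+\|_F$ is the distance to the negative semidefinite cone, so it is convex, $1$-Lipschitz, and monotone. The Jacobian of $F$ is $\partial F$, the law of $Z$ is $\cL(Z)$, and $\TV$ is the largest difference between the probabilities that two laws assign to an event.

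We identify $\beta$ with $\eta\coloneqq X\beta\in\cE$, and an estimator with its vector of fitted values. A measurable map $T:\R^n\to\cE$ is \emph{equivariant} if $T(y+v)=T(y)+v$ for all $v\in\cE$. Both $\tilde\beta$ and $\hat\beta$ are equivariant.

\begin{defi}
The \emph{deficiency} of an equivariant estimator $T$ is
\[
\dfc(T)\coloneqq\inf_\kappa\sup_{\eta\in\cE}\TV\bigl(\cL_\eta(y),\kappa\cL_\eta(T)\bigr),
\]
where $\kappa$ ranges over Markov kernels from $\cE$ to $\R^n$. Its \emph{posterior loss} $\post(T)$ is the expected total variation distance between the posterior laws of $\eta$ given $y$ and given $T$, under Lebesgue measure as the prior.
\end{defi}

The following standard facts about translation experiments \citep[cf.][]{Torgersen} remove the parameter from the problem.

\begin{lemm}\label{lem:translation}
Let $W\coloneqq T(\varepsilon)$ be the error of $T$. Then
\[
\dfc(T)\le\post(T)=\TV\bigl(\cL(W,M\varepsilon),\cL(W)\otimes\cL(M\varepsilon)\bigr),
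\]
and, for every Borel set $\cC\subseteq\R^n$,
\begin{equation}\label{eq:deflower}
\dfc(T)\ge\PP(\varepsilon\in\cC)-\sup_{z\in\R^n}\PP(W+z\in\cC).
\end{equation}
\end{lemm}

\begin{proof}
Since $y=T(y)+My-T(My)$, the data are equivalent to $(\eta+W,M\varepsilon)$. The two posteriors are obtained by subtracting from the observed $T$ a draw from $\cL(W\mid M\varepsilon)$ or from $\cL(W)$. This gives the formula for $\post(T)$. The kernel that supplies an independent copy of $M\varepsilon$ gives $\dfc(T)\le\post(T)$.

For \eqref{eq:deflower}, let $y'$ be the output of any kernel, and draw $\eta$ uniformly from a ball in $\cE$. As the radius grows, $\cL(T,W)$ approaches a product law in total variation. Since $y'-\eta=W+(y'-T)$, the upper limit of $\PP(y'-\eta\in\cC)$ is at most the supremum in \eqref{eq:deflower}.
\end{proof}

We next record some identities for the design. Fix orthonormal bases of $\cE$ and $\cE^\perp$. The quantity $A=\sum_{i,j}H_{ij}^2M_{ij}$ is the sum of $(\sum_ia_ib_iw_i)^2$ over $a,b$ in the first basis and $w$ in the second. Hence, for any random vector $z$ with $\E zz^\intercal=I$,
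\begin{equation}\label{eq:A}
A=\sum_w\|HD_wH\|_F^2=\|HD_{Mz}H\|_2^2=\|MD_{Hz}H\|_2^2 .
\end{equation}
Expanding a trace and using $\sum_jH_{ij}^2=h_i$ gives the commutator identity
\begin{equation}\label{eq:comm}
\|MD_vH\|_F^2=\frac12\sum_{i,j}H_{ij}^2(v_i-v_j)^2 .
\end{equation}
With $e_i$ denoting the coordinate vectors, we obtain
\begin{equation}\label{eq:pairs}
A=\frac12\sum_{i\ne j}H_{ij}^2\|H(e_i-e_j)\|^2
\quad\text{and}\quad
L=\sum_{i\ne j}H_{ij}^2 .
\end{equation}
Let $M^{\circ2}\coloneqq(M_{ij}^2)$, which satisfies $0\preceq M^{\circ2}\preceq I$, and let $G$ be a standard normal vector in $\R^n$. Define
\begin{equation}\label{eq:Lambda}
K\coloneqq HM^{\circ2}H
\quad\text{and}\quad
\Lambda\coloneqq\E\Bigl\|\Bigl(\sqrt\varphi\,HD_{MG}H+\frac\varphi2K\Bigr)_+\Bigr\|_F^2 .
\end{equation}
Because $H+M=I$, we have $\tr K=\sum_{i,j}H_{ij}M_{ij}^2=L-A$.

\begin{lemm}\label{lem:Lambda}
For $\varphi\le1$ and every design, $c(\varphi A+\varphi^2L)\le\Lambda\le\varphi A+\varphi^2L$.
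\end{lemm}

\begin{proof}
The upper bound follows from \eqref{eq:A} and $\|K\|_F^2\le\tr K\le L$. Monotonicity and the symmetry of $G$ give $\Lambda\ge\varphi A/2$, and Jensen's inequality gives $\Lambda\ge\varphi^2\|K\|_F^2/4$. It therefore suffices to show that $L\le22A+9\|K\|_F^2$.

For $v\in\cE$, we have $\ip v{Kv}=\|MD_vM\|_F^2=\sum_im_iv_i^2-\|MD_vH\|_F^2$. Thus $HD_mH-K$ is positive semidefinite with trace $A$, and
\[
\|K\|_F^2\ge\|HD_mH\|_F^2-2A=\sum_{i,j}H_{ij}^2m_im_j-2A .
\]
For $i\ne j$, the inequality $m_i+m_j\le1+\sqrt{m_im_j}$ gives
\[
\|H(e_i-e_j)\|^2\ge2-(\sqrt{m_i}+\sqrt{m_j})^2\ge1-3\sqrt{m_im_j}\ge\tfrac12-\tfrac92m_im_j .
\]
By \eqref{eq:pairs}, $L\le4A+9\sum_{i,j}H_{ij}^2m_im_j$, and the claim follows.
\end{proof}

\subsection{Conditional Structure and Stability}\label{sec:structure}

The density of $\varepsilon_i$ is proportional to $\exp\{-(e^x-1-x)/\varphi\}$. We begin by altering it in the far tails. Put $\delta_0\coloneqq C_0\sqrt{\varphi\log(n/\varphi)}$ for a large absolute constant $C_0$, and let $\delta$ be any sequence with $\delta_0\le\delta\to0$. By \eqref{eq:regime},
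\begin{equation}\label{eq:delta0}
\delta_0^2=o(\sqrt\varphi).
\end{equation}
Choose a smooth $1$-Lipschitz function $\theta$ with $\theta(x)=x$ for $|x|\le4\delta$ and $|\theta|\le5\delta$. Define $\rho$ by $\rho(0)=\rho'(0)=0$ and $\rho''=e^\theta$, and replace the error density by the one proportional to $e^{-\rho/\varphi}$.

The two densities are proportional on $[-4\delta,4\delta]$, and both have mass $O(e^{-c\delta^2/\varphi})$ outside this interval. The joint law of the errors therefore changes by $o(1)$ in total variation, and so do both losses, uniformly in $T$. We use the altered law in this section and in the appendices. We call a quantity \emph{negligible} if it is $O((\varphi/n)^5)$. All exceptional events below have probability $O(ne^{-c\delta^2/\varphi})$, so their contributions to the moments that we use are negligible for large $C_0$.

Write $\varepsilon_i=\mu+t\xi_i$, where $\xi_i$ has mean zero and variance one. The polygamma expansions of the log-gamma cumulants give $\mu=O(\varphi)$, $t^2=\varphi+O(\varphi^2)$, and $\kappa_4\coloneqq\E\xi_1^4-3=O(\varphi)$. Also, $\xi_1$ converges in law to $\cN(0,1)$. Its density $e^{-V}$ satisfies $V''(x)=(t^2/\varphi)e^{\theta(\mu+tx)}$, so
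\begin{equation}\label{eq:V}
|V''-1|\le C\delta,\qquad|V'''|\le Ct,\qquad\|V''(\xi_1)-1-t\xi_1\|_2\le Ct^2 .
\end{equation}
Known shifts and changes of scale do not affect the losses, so we take $\xi$ as the error vector.

A law on a Euclidean space is \emph{nearly Gaussian} if it has a smooth density $e^{-\mathcal V}$ with $\|\nabla^2\mathcal V-I\|\le C\delta$ everywhere. Such laws satisfy Poincar\'e and logarithmic Sobolev inequalities with absolute constants \citep{BGL}. In high dimension, they need not be close to a normal law in total variation. Set
\[
U\coloneqq H\xi\quad\text{and}\quad R\coloneqq M\xi .
\]
The conditional laws of $U$ given $R$, and of $R$ given $U$, are nearly Gaussian by \eqref{eq:V}. So is the law of $U$: its potential has Hessian $\E[HD_{V''(\xi)}H\mid U]-\Cov(HV'(\xi)\mid U)$, and the last term has norm $O(\delta^2)$ by the Poincar\'e inequality. The same argument applies to $R$.

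A subscript $r$ denotes conditioning on $R=r$. Define
\begin{gather*}
g(r)\coloneqq\E_rU,\qquad\Sigma(r)\coloneqq\Cov_r(U),\qquad U^*\coloneqq U-g(R),\\
g_0(r)\coloneqq-\frac t2H(r^2-m),\qquad\Delta(r)\coloneqq-HD_{\theta(tr)}H,\qquad J(r)\coloneqq I+\tfrac12\Delta(r).
\end{gather*}
We regard the matrices as operators on $\cE$, and omit the argument when it is $R$. Note that $U$ is the error of $\tilde\beta$, while $U^*$ is the error of the posterior mean $\beta^*$ in the altered model, which is the estimator of \citet{Pitman}. We have $\|\Delta(r)\|\le5\delta$, and $\|\Delta+tHD_RH\|_2$ is negligible.

The first proposition describes how the residuals act on the conditional law of $U$. It is proved in Appendix~\ref{app:gamma}.

\begin{prop}\label{prop:structure}
The following hold.
\begin{enumerate}[(i)]
\item The maps $g$, $\Sigma$, and $\Delta$ are $C\delta$-Lipschitz, with the Frobenius norm on matrices.
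\item We have $\|g-g_0\|_2\le C\delta t\sqrt L$, and
\[
2\|g\|_2^2=t^2(L-A)+o(t^2L),\qquad\|\Cov(g)-\tfrac12t^2K\|_F\le C\delta^2t\sqrt L .
\]
\item We have $\|\Sigma-\E\Sigma-\Delta\|_2\le C\delta t\sqrt A+o(1)$.
\item The law of $(J^{-1}U^*,R)$ is within total variation distance $C\delta t\sqrt A+o(1)$ of the product of its marginals.
\end{enumerate}
\end{prop}

The second proposition, proved in Appendix~\ref{app:gaussian}, measures the effect of a random affine map. A centered random shift acts only through its covariance, even when its length diverges.

\begin{prop}\label{prop:stability}
Suppose that $t^2A=O(1)$. Let $\zeta:\cE^\perp\to\cE$ be smooth and $C\delta$-Lipschitz, with
\[
\E\zeta(R)=0,\qquad\|\Cov(\zeta)\|_F=O(1),\qquad\delta^2\|\zeta\|_2\to0 .
\]
Let $u$ be centered and nearly Gaussian on $\cE$, with $u$, $R$, and $G$ independent. Let $b\in\cE$, and let $Q$ and $P\succeq0$ be symmetric operators on $\cE$, with $\|b\|+\|Q\|_F+\|P\|_F=O(1)$ and $\|Q\|+\|P\|=O(\delta)$. Then
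\[
\TV\Bigl(u+b+\tfrac12(Q+\Delta(R))u+\zeta(R)+P^{1/2}HG,\ u\Bigr)
\le\Psi\bigl(2\|b\|^2+\|Q+P+\Cov(\zeta)\|_F^2\bigr)+o(1).
\]
The remainder is uniform in $\cL(u)$, $b$, $Q$, and $P$ subject to these bounds.
\end{prop}

\subsection{Limiting Losses of the Closed-Form Estimator}

\begin{thm}\label{thm:LS}
Under \eqref{eq:regime}, for every sequence of designs,
\[
\post(\tilde\beta)=\Psi(\varphi L)+o(1)
\quad\text{and}\quad
\dfc(\tilde\beta)=\Psi(\Lambda)+o(1).
\]
In particular, $\post(\tilde\beta)\to0$ if and only if $\varphi L\to0$, and $\dfc(\tilde\beta)\to0$ if and only if $\varphi A+\varphi^2L\to0$.
\end{thm}

\begin{proof}
We treat $\tilde\beta$ and $\beta^*$ together. Let $T$ be either estimator, and write its error as $W=U^*+\zeta(R)$. For $\tilde\beta$, we have $\zeta=g$ and we choose $\delta=\delta_0$. For $\beta^*$, we have $\zeta=0$ and $\delta$ is arbitrary. Put
\[
N(r)\coloneqq\Cov(\zeta)-\Delta(r),\qquad d\coloneqq\|N_+\|_2,\qquad\sigma^2\coloneqq\|\zeta\|_2^2+\tfrac12\|\Delta\|_2^2 .
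\]
We will show that
\begin{equation}\label{eq:both}
\post(T)=\Psi(2\sigma^2)+o(1)\quad\text{and}\quad\dfc(T)=\Psi(d^2)+o(1).
\end{equation}

\emph{The constants.} Couple $\xi$ and $G$ coordinatewise so that $\E(\xi_1-G_1)^2\to0$. By \eqref{eq:A}, $\|HD_{R-MG}H\|_2=o(\sqrt A)$. Proposition~\ref{prop:structure}(ii), \eqref{eq:delta0}, and Lemma~\ref{lem:Lambda} then give, up to factors $1+o(1)$ and additive terms $o(1)$,
\begin{equation}\label{eq:constants}
(2\sigma^2,d^2)=(\varphi L,\Lambda)\ \text{ for }\tilde\beta,
\qquad
(2\sigma^2,d^2)=(\varphi A,\varphi A/2)\ \text{ for }\beta^* .
\end{equation}
Thus \eqref{eq:both} implies the theorem. Passing to subsequences, we may assume that $\sigma$ and $d$ converge in $[0,\infty]$. Each upper bound in \eqref{eq:both} needs proof only when the relevant limit is finite, and each lower bound only when it is positive.

We use three preliminary facts. First, by Proposition~\ref{prop:structure}(i) and the Poincar\'e inequality, $\|N(r)\|\le C\delta$, and each of $\|\zeta\|$, $\|\Delta\|_F$, and $\|N_+\|_F$ is within $O_\PP(\delta)$ of its root mean square. Second, $\bar\Sigma\coloneqq\Cov(W)=\E\Sigma+\Cov(\zeta)$, so
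\begin{equation}\label{eq:gap}
\|\bar\Sigma-\Sigma-N\|_2\le C\delta t\sqrt A+o(1).
\end{equation}
Third, for fixed $b$ and symmetric $Q$, with $s^2\coloneqq\|b\|^2+\frac12\|Q\|_F^2$, the variable
\begin{equation}\label{eq:cltW}
\ip bW+\tfrac12\bigl(\ip W{QW}-\ip Q{\bar\Sigma}\bigr)
\end{equation}
is within Wasserstein distance $C(\delta s+\|Q\|)$ of $\cN(0,s^2)$. For $W=U$, this is Lemma~\ref{lem:tools}(iii). For $W=U^*$, apply that lemma given $R$ and use $\Var\ip Q\Sigma\le C\delta^2\|Q\|_F^2$.

\emph{Upper bounds.} If $\sigma$ or $d$ is bounded, then $t^2A=O(1)$, and for $\tilde\beta$ also $t^4L=O(1)$. In the latter case, $\|\Cov(g)\|_F=O(1)$ and $\delta^2\|g\|_2=O(\delta_0^2/t)\to0$. Hence Proposition~\ref{prop:stability} applies to $\zeta$.

Let $R'$ be an independent copy of $R$. Given $R'=r$, draw $u$ from $\cL(U^*\mid R=r)$, independently of $R$. Since $W=J(R)\,[J(R)^{-1}U^*]+\zeta(R)$, two applications of Proposition~\ref{prop:structure}(iv) show that $\cL(W)$ is within $o_\PP(1)$ of the conditional law of $J(R)J(r)^{-1}u+\zeta(R)$. The matrix $J(R)J(r)^{-1}$ differs from $I+\frac12(\Delta(R)-\Delta(r))$ by $O_\PP(\delta)$ in Frobenius norm, and this difference may be dropped by Lemma~\ref{lem:tools}(iv). Proposition~\ref{prop:stability} with $Q=-\Delta(r)$ now gives
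\begin{equation}\label{eq:upper}
\TV\bigl(W+b+P^{1/2}HG,\ u\bigr)\le\Psi\bigl(2\|b\|^2+\|N(r)+P\|_F^2\bigr)+o_\PP(1),
\end{equation}
where $b$ and $P$ may depend on $r$, and $o_\PP(1)$ refers to $r=R'$.

For the posterior loss, take $b=-\zeta(r)$ and $P=0$. The left side of \eqref{eq:upper} is then the distance between $\cL(W)$ and $\cL(W\mid R=r)$. Since $\|\Cov(\zeta)\|_F\le C\delta\sigma$, the right side is $\Psi(2\sigma^2)+o_\PP(1)$.

For the deficiency, take $b=0$ and $P=N(r)_-$, and use the kernel
\[
T\longmapsto T+N(R')_-^{1/2}HG+g(R')+R'.
\]
The vector $u+g(R')+R'$ has the law of $\xi$, and $N+N_-=N_+$. Thus \eqref{eq:upper} gives $\dfc(T)\le\Psi(d^2)+o(1)$.

\emph{Lower bound for the posterior loss.} Consider the statistic
\[
F(w,r)\coloneqq\ip{\zeta(r)}w+\tfrac12\bigl(\ip w{\Delta(r)w}-\ip{\Delta(r)}{\bar\Sigma}\bigr).
\]
By \eqref{eq:cltW}, applied given $R'$, the variable $F(W,R')/\sigma$ converges in law to $\cN(0,1)$. Under the joint law,
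\[
F(W,R)=\Bigl[\ip{\zeta+\Delta\zeta}{U^*}+\tfrac12\bigl(\ip{U^*}{\Delta U^*}-\ip\Delta\Sigma\bigr)\Bigr]
+\Bigl[\|\zeta\|^2+\tfrac12\ip\zeta{\Delta\zeta}+\tfrac12\ip\Delta{\Sigma-\bar\Sigma}\Bigr].
\]
The first bracket, divided by $\sigma$, converges in law to $\cN(0,1)$ by Lemma~\ref{lem:tools}(iii). The second is $\sigma^2(1+o_\PP(1))$, by \eqref{eq:gap} and $\|\Cov(\zeta)\|_F\le C\delta\sigma$. The event $\{F>\sigma^2/2\}$ therefore shows that $\post(T)\ge2\Phi(\sigma/2)-1-o(1)=\Psi(2\sigma^2)-o(1)$.

\emph{Lower bound for the deficiency.} Call $r$ typical if $\bigl|\|N(r)_+\|_F-d\bigr|\le\sqrt\delta$. Let $\cC$ consist of the vectors $w+g(r)+r$, with $w\in\cE$ and $r$ typical, such that
\[
\ip w{N(r)_+w}-\ip{N(r)_+}{\bar\Sigma}\le-d^2/2 .
\]
At the point $\xi$, the left side equals $\ip{U^*}{N_+U^*}-\ip{N_+}\Sigma-d^2(1+o_\PP(1))$, by \eqref{eq:gap} and $t\sqrt A=O(d)$. Lemma~\ref{lem:tools}(iii) gives $\PP(\xi\in\cC)=\Phi(d/\sqrt8)+o(1)$.

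Now fix $z$. The event $W+z\in\cC$ is empty unless $r=Mz$ is typical. In that case, put $Q=N(r)_+$ and $b=Hz-g(r)$. With the convention $0/0=0$,
\begin{equation}\label{eq:shift}
\ip{W+b}{Q(W+b)}\ge\ip W{QW}-\frac{\ip{Qb}W^2}{\ip b{Qb}} .
\end{equation}
The fraction has expectation at most $C\|Q\|=O(\delta)$, whatever the value of $b$. By \eqref{eq:cltW}, $\PP(W+z\in\cC)\le\Phi(-d/\sqrt8)+o(1)$ uniformly in $z$. Inequality \eqref{eq:deflower} completes the proof of \eqref{eq:both}.
\end{proof}

\begin{rem}
The proof explains the two thresholds. The residuals move the center of the posterior by $g(R)$, whose squared length is about $\varphi(L-A)/2$. A simulator does not need to recover this displacement, because it can generate new residuals. It pays only for the resulting excess covariance $\varphi K/2$. It can also add noise wherever its covariance is too small, which is why a positive part appears in \eqref{eq:Lambda}.
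\end{rem}

\subsection{Comparison with the Exact MLE}

The quantity $\varphi A$ has a classical meaning. Model \eqref{eq:model} is a curved exponential family with natural parameter $-e^{-\eta}/\varphi$, and its Fisher metric is $\varphi^{-1}$ times the Euclidean metric in $\eta$. Its exponential second fundamental form is $(a,b)\mapsto-M(ab)$, whose squared norm in that metric is $\varphi A$. For $k=1$, this is the squared curvature of \citet{Efron}. The next theorem shows that it determines the unavoidable deficiency in every dimension.

\begin{thm}\label{thm:best}
Under \eqref{eq:regime}, for every sequence of designs,
\[
\inf_{T\text{ equivariant}}\dfc(T)=\Psi(\varphi A/2)+o(1).
\]
Moreover, $\dfc(T)=\Psi(\varphi A/2)+o(1)$ and $\post(T)=\Psi(\varphi A)+o(1)$ in each of the following cases:
\begin{enumerate}[(i)]
\item $T=\beta^*$;
\item $T$ is the exact MLE $\hat\beta$, and $\varphi^2\sum_ih_i^2\to0$;
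\item $T$ is the closed-form estimator $\tilde\beta+\frac12(X^\intercal X)^{-1}X^\intercal(My)^2$, the design has an intercept, and $\varphi^2L\log n\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
Case (i) follows from \eqref{eq:both} and \eqref{eq:constants}. Any equivariant estimator has error $U^*+a(R)$ for some measurable $a$. Repeat the last step of the preceding proof with $\zeta=0$ and $b=a(R)+Hz-g(r)$. Given $R$, the fraction in \eqref{eq:shift} still has expectation at most $C\|Q\|$. The lower bound $\Psi(\varphi A/2)-o(1)$ therefore holds uniformly over equivariant estimators.

If $\varphi A\to\infty$, this bound forces both losses to tend to one. For (ii) and (iii), we may thus assume that $\varphi A=O(1)$. It suffices to show that $\|a-\E a\|_2\to0$, since Lemma~\ref{lem:tools}(iv) then makes the laws of $(U^*+a-\E a,R)$ and $(U^*,R)$ close in total variation. For (ii), this is Lemma~\ref{lem:MLE}. For (iii), $My=tR$, so $a$ is $g-g_0$ plus a constant. With $\delta=\delta_0$, Proposition~\ref{prop:structure}(ii) gives $\|g-g_0\|_2^2\le C\varphi^2L\log(n/\varphi)$. This tends to zero by assumption when $\varphi\ge1/n$, and because $L\le n$ otherwise.
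\end{proof}

\section{Worked Examples}\label{sec:examples}

We consider three families of designs. The first has no curvature, the second is generic, and the third reverses the expected order of the two estimators.

\subsection{One-Way Layouts}

Suppose that the observations form $k$ groups of sizes $n_1,\dots,n_k$. The space $\cE$ is closed under multiplication, so $A=0$. The eigenvalues of $K$ on $\cE$ are $1-1/n_j$. Theorem~\ref{thm:LS} gives
\[
\post(\tilde\beta)=\Psi\Bigl(\varphi\sum_j(1-1/n_j)\Bigr)+o(1)
\quad\text{and}\quad
\dfc(\tilde\beta)=\Psi\Bigl(\frac{\varphi^2}4\sum_j(1-1/n_j)^2\Bigr)+o(1).
\]
The formulas in the introduction are the case $n_j=2$. Increasing the number of replicates does not reduce either loss.

\subsection{Gaussian Covariates}

Let $X$ consist of an intercept and $k-1$ independent standard normal columns, where $\log n\ll k\le n/2$, and condition on $X$. Apart from the intercept, $H$ is a uniformly distributed projection. Concentration for such projections \citep{DG} shows that, with probability tending to one, $h_i\sim k/n$ and $\|H(e_i-e_j)\|^2\sim2k/n$ uniformly in $i\ne j$. By \eqref{eq:LA} and \eqref{eq:pairs},
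\[
L\sim k(1-k/n),\qquad A\sim(k/n)L,\qquad\sum_ih_i^2\asymp A .
\]
Theorems~\ref{thm:LS} and~\ref{thm:best} give the following necessary and sufficient conditions.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
\hline
 & vanishing posterior loss & vanishing deficiency\\
\hline
closed form $\tilde\beta$ & $k\ll\varphi^{-1}$ & $k\ll\min\bigl(\varphi^{-2},\sqrt{n/\varphi}\bigr)$\\
exact MLE $\hat\beta$ & $k\ll\sqrt{n/\varphi}$ & $k\ll\sqrt{n/\varphi}$\\
\hline
\end{tabular}
\end{center}
For every design, $|\sqrt\Lambda-\sqrt{\varphi A/2}|\le\varphi\sqrt L/2$. Hence, when $k/n\gg\varphi$, we have $\Lambda\sim\varphi A/2$, and no equivariant estimator has asymptotically smaller deficiency than $\tilde\beta$.

\subsection{A Design That Favors the Surrogate}

The condition in Theorem~\ref{thm:best}(ii) cannot be weakened to boundedness. The obstruction is an accumulation of small biases, of the kind identified by \citet{NS}.

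\begin{prop}\label{prop:example}
Take an intercept and $p$ covariates. Let the covariate vectors of the $n=2p+1$ observations be $e_1,\dots,e_p$, then $p$ copies of $0$, and finally $p^{-1/2}(1,\dots,1)$. If $\varphi=p^{-1/2}$ and $p\to\infty$, then $\varphi^2\sum_ih_i^2\to1$ and
\[
\post(\tilde\beta)\to0,\qquad\dfc(\tilde\beta)\to0,\qquad\liminf\dfc(\hat\beta)>0 .
\]
\end{prop}

\begin{proof}
The space $\cE^\perp$ is spanned by the contrasts within the middle block and by the vector $w$ whose entries on the three blocks are $-p^{-1/2}$, $(\sqrt p-1)/p$, and $1$. The sum of $1-h_i$ over the first block is at most one, as is the sum of $h_i$ over the second. Thus $L\le3$ and $\sum_ih_i^2\sim p$, and Theorem~\ref{thm:LS} gives the claims about $\tilde\beta$. Also $h_n=1-\|w\|^{-2}\to2/3$.

We now work with the original gamma errors. Let $\hat u\in\cE$ be the error of the MLE, with common value $\hat u_0$ on the middle block, and let $\bar Z$ be the average of $e^{\varepsilon_i}$ over that block. The likelihood equation is $e^{\varepsilon-\hat u}-1\in\cE^\perp$. Hence, for some $\lambda$ and all $j\le p$,
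\[
\hat u_j=\varepsilon_j-\log\Bigl(1-\frac\lambda{\sqrt p}\Bigr),\qquad
\hat u_0=\log\bar Z-\log\Bigl(1+\lambda\frac{\sqrt p-1}p\Bigr),\qquad
\hat u_n=\varepsilon_n-\log(1+\lambda).
\]
The constraint $\ip w{\hat u}=0$ becomes
\[
f_p(\lambda)=\varepsilon_n-\frac1{\sqrt p}\sum_{j\le p}\varepsilon_j+(\sqrt p-1)\log\bar Z,
\]
where $f_p$ is increasing and $f_p(\lambda)=\log(1+\lambda)+2\lambda+O(\varphi)$ locally uniformly. Since $\E\varepsilon_j=-\varphi/2+O(\varphi^2)$, the right side is $\frac12+\sqrt\varphi(Z_1+Z_2+Z_3)$, where $Z_1=\varepsilon_n/\sqrt\varphi$ and the three variables are independent and asymptotically standard normal.

Let $\lambda_0>0$ solve $\log(1+\lambda_0)+2\lambda_0=\frac12$, and put $\vartheta\coloneqq1/(3+2\lambda_0)<1/3$. The delta method gives
\[
\frac{\hat u_n+\log(1+\lambda_0)}{\sqrt\varphi}=Z_1-\vartheta(Z_1+Z_2+Z_3)+o_\PP(1),
\]
which is asymptotically normal with variance $\frac23+3(\vartheta-\frac13)^2>\frac23$. In contrast, $(H(\varepsilon-\E\varepsilon))_n/\sqrt\varphi$ converges in law to $\cN(0,\frac23)$. Applying \eqref{eq:deflower} with $\cC=\{z:|(H(z-\E\varepsilon))_n|\le\sqrt\varphi\}$ proves the last claim.
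\end{proof}

\section{Discussion}\label{sec:discussion}

Whether the closed-form fit can replace the data depends on the intended use. For reproducing the posterior, the relevant number is $\varphi\sum_ih_i(1-h_i)$, which is available from any least squares fit. For attaining the same risks, it is $\Lambda$, which can be much smaller. The curvature term in $\Lambda$ is paid by every equivariant estimator, so only the term of order $\varphi^2L$ is a cost of the surrogate.

Our analysis has three limitations. The dispersion is treated as known, so we do not address the sufficiency of the pair formed by $\tilde\beta$ and the residual sum of squares. The logarithmic factor in \eqref{eq:regime} comes from the alteration of the tails and may be unnecessary. Finally, we determine the smallest possible deficiency, but only place the smallest possible posterior loss between $\Psi(\varphi A/2)$ and $\Psi(\varphi A)$.

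The leading terms here are due to the skewness of the log-gamma law. For symmetric errors, such as those of von Mises regression at high concentration, the fourth cumulant should take over this role, and it would be interesting to find the corresponding formulas.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemm}{section}

\section{Technical Results for Nearly Gaussian Laws}\label{app:gaussian}

\subsection{Linear and Quadratic Forms}

Let $u$ be centered and nearly Gaussian, with potential $\mathcal V$, and put $S\coloneqq\nabla\mathcal V(u)$. For a matrix $Q$ and a vector field $Z$, define
\[
q(Q)\coloneqq\ip u{Qu}-\E\ip u{Qu}
\quad\text{and}\quad
\nabla^*Z\coloneqq\ip SZ-\operatorname{div}Z .
\]
Integration by parts gives
\begin{equation}\label{eq:div}
\begin{gathered}
\E\ip{\nabla f}Z=\E[f\,\nabla^*Z],\\
\|\nabla^*Z\|_2^2=\E\ip Z{\nabla^2\mathcal V\,Z}+\E\tr[(\partial Z)^2]\le C\bigl(\|Z\|_2^2+\|\partial Z\|_2^2\bigr).
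\end{gathered}
\end{equation}
Applying the Poincar\'e inequality to a function and to its square gives
\begin{equation}\label{eq:fourth}
\E\|Qu\|^4+\E\,q(Q)^4\le C\|Q\|_F^4 .
\end{equation}
We also use the elementary bound $\|\Cov(F,Z)\|_F\le\|F-\E F\|_2\,\|\Cov(Z)\|^{1/2}$ for random vectors $F$ and $Z$.

\begin{lemm}\label{lem:tools}
The following hold.
\begin{enumerate}[(i)]
\item For vector-valued $F$, $\|\Cov(F,u)-\E\,\partial F\|_F\le C\delta\|\partial F\|_2$. In particular, $\|\Cov(u)-I\|\le C\delta$.
\item For any vector $b$ and matrix $Q$, we have $\|\nabla^*b-\ip bu\|_2\le C\delta\|b\|$ and
\[
\|\nabla^*(Qu)-q(Q)\|_2+\|\nabla^*(QS)-q(Q)\|_2\le C\delta\|Q\|_F .
\]
\item Let $Q$ be symmetric, $Y\coloneqq\ip bu+\frac12q(Q)$, and $s^2\coloneqq\|b\|^2+\frac12\|Q\|_F^2$. Then $\Var Y=s^2(1+O(\delta))$, and the $1$-Wasserstein distance between $\cL(Y)$ and $\cN(0,s^2)$ is at most $C(\delta s+\|Q\|)$.
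\item For any $b$ and $Q$, $\TV(u+Qu+b,\,u)\le C(\|Q\|_F+\|b\|)$.
\end{enumerate}
\end{lemm}

\begin{proof}
The vector $S-u$ is centered and $C\delta$-Lipschitz, so $\|\Cov(S-u)\|\le C\delta^2$. Together with $\Cov(F,S)=\E\,\partial F$, this gives (i) and the first bound in (ii).

The variable $\nabla^*(Qu)-q(Q)$ is centered, and its gradient is $(\nabla^2\mathcal V-I)Qu+Q^\intercal(S-u)$. Its norm is therefore at most $C\delta\|Q\|_F$ by the Poincar\'e inequality. Applying \eqref{eq:div} to $Z=Q(S-u)$ completes (ii).

For (iii), rescale so that $s=1$, and put $\Gamma\coloneqq\ip{b+\frac12Qu}{b+Qu}$. By (ii) and \eqref{eq:div},
\[
\E[Yf(Y)]=\E[\Gamma f'(Y)]+O\bigl(\delta\|f(Y)\|_2\bigr).
\]
We have $\E\Gamma=1+O(\delta)$ by (i), and $\Var\Gamma\le C\|Q\|^2$ by the Poincar\'e inequality. The choice $f(x)=x$ gives the variance. By Stein's method \citep{CGS}, the Wasserstein distance is at most the supremum of $|\E[f'(Y)-Yf(Y)]|$ over functions with $|f|\le2$ and $|f'|\le1$. This gives the second claim.

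In (iv), we may assume that $\|Q\|\le1/2$. The derivative of $\E f(u+s(Qu+b))$ in $s\in[0,1]$ is the expectation of the same integrand multiplied by $\nabla^*[(I+sQ)^{-1}(Qu+b)]$. Now use \eqref{eq:div}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stability}}

Fix a smooth $f:\cE\to[0,1]$ with bounded derivatives. All estimates are uniform in $f$.

\emph{Integration by parts in $R$.} If $\Xi(R)$ is a centered scalar, the Poincar\'e inequality gives $|\E[\Xi F(R)]|\le C\|\Xi\|_2\|\nabla F\|_2$. By the Riesz representation theorem, there is a vector field $\Theta(R)\in\cE^\perp$ such that, for all Lipschitz $F$,
\begin{equation}\label{eq:riesz}
\E[\Xi F(R)]=\E\ip\Theta{\nabla F(R)}
\quad\text{and}\quad
\|\Theta\|_2\le C\|\Xi\|_2 .
\end{equation}
We apply this entrywise to vectors and matrices.

\emph{Decoupling.} Consider a vector of the form
\[
Y=Bu+s_1\zeta(R)+Y_0,\qquad B=I+\tfrac12\bigl(s_2Q+s_3\Delta(R)\bigr),
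\]
where $s_1,s_2,s_3\in[0,1]$ and $Y_0$ is independent of $(u,R)$. We claim that every centered matrix $\Xi(R)$ satisfies
\begin{equation}\label{eq:decouple}
\bigl|\E[f(Y)\,q(\Xi(R))]\bigr|\le C\delta\|\Xi\|_2 .
\end{equation}
Here $q$ is centered with respect to $u$ alone. By \eqref{eq:riesz}, there are matrices $\Theta_1(R),\dots,\Theta_n(R)$ with $\sum_i\|\Theta_i\|_2^2\le C\|\Xi\|_2^2$ such that the expectation equals $\E\ip{\nabla f(Y)}Z$, where
\[
Z=s_1(\partial\zeta)v-\frac{s_3t}2H\bigl(\theta'(tR)\,u\,v\bigr)
\quad\text{and}\quad v_i=q(\Theta_i).
\]
Condition on $(R,Y_0)$ and regard $Z$ as a vector field in $u$. Since $t\le\delta$,
\[
\|Z\|^2+\|\partial Z\|_F^2\le C\delta^2\sum_i(1+u_i^2)\bigl(v_i^2+\|\nabla v_i\|^2\bigr).
\]
By \eqref{eq:fourth} and the Cauchy--Schwarz inequality, the right side has conditional expectation at most $C\delta^2\sum_i\|\Theta_i\|_F^2$. Finally, $\E\ip{\nabla f(Y)}Z=\E[f(Y)\nabla^*(B^{-1}Z)]$, so \eqref{eq:div} proves \eqref{eq:decouple}.

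\emph{Removal of $\Delta(R)$.} Let $Y_s=u+b+\frac12(Q+s\Delta)u+\zeta+P^{1/2}HG$. Since $\|B-I\|=O(\delta)$ and $\|\Delta\|_2=O(1)$, Lemma~\ref{lem:tools}(ii) gives
\[
\frac d{ds}\E f(Y_s)=\tfrac12\E\bigl[f(Y_s)\nabla^*(B^{-1}\Delta u)\bigr]=\tfrac12\E[f(Y_s)\,q(\Delta)]+O(\delta).
\]
This is $o(1)$ by \eqref{eq:decouple}, because $\|\E\Delta\|_F$ is negligible. We may therefore delete $\Delta(R)$ from the statement.

\emph{Interpolation.} Now let
\[
Y_s=u+s\bigl(b+\tfrac12Qu\bigr)+\sqrt s\bigl(\zeta+P^{1/2}HG\bigr)
\quad\text{and}\quad p(s)\coloneqq\E f(Y_s).
\]
Apply \eqref{eq:riesz} to the coordinates of $\zeta$, let $\Theta$ be the matrix with the resulting fields as rows, and put $\tau\coloneqq\Theta(\partial\zeta)^\intercal$. Then $\E\tau=\Cov(\zeta)$ and $\|\tau\|_2\le C\delta\|\zeta\|_2$, so $\delta\|\tau\|_2\to0$. Integration by parts in $R$ and $G$ gives, for $s>0$,
\[
p'(s)=\E\ip{\nabla f(Y_s)}{b+\tfrac12Qu}+\tfrac12\E\ip{\nabla^2f(Y_s)}{P+\tau}.
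\]
We next integrate by parts in $u$, once in the first term and twice in the second, using $\E\ip{\nabla^2F}{Q'}=\E[F\,\nabla^*(Q'S)]$ for a fixed matrix $Q'$. Lemma~\ref{lem:tools}(ii) yields
\[
p'(s)=\E\Bigl[f(Y_s)\Bigl(\ip bu+\tfrac12q(Q+P+\tau)\Bigr)\Bigr]+O\bigl(\delta+\delta\|\tau\|_2\bigr).
\]
By \eqref{eq:decouple}, replacing $\tau$ by its mean costs $O(\delta\|\tau\|_2)$. Hence $p'(s)=\E[f(Y_s)Z_0]+o(1)$, where
\[
Z_0\coloneqq\ip bu+\tfrac12q\bigl(Q+P+\Cov(\zeta)\bigr).
\]
By Lemma~\ref{lem:tools}(iii), $Z_0$ is within Wasserstein distance $o(1)$ of $\cN(0,\nu^2)$, with $\nu^2=\|b\|^2+\frac12\|Q+P+\Cov(\zeta)\|_F^2$.

For every real $x$, we have $\E[f(Y_s)Z_0]\le\E(Z_0-x)_++xp(s)$. Replacing $Z_0$ by the normal variable and minimizing over $x$ gives
\[
p'(s)\le\nu\,\Phi'\bigl(\Phi^{-1}(p(s))\bigr)+o(1).
\]
Fix $\epsilon>0$, and let $\bar p$ be $p$ clipped to $[\epsilon,1-\epsilon]$. Then $\Phi^{-1}(\bar p)$ increases by at most $\nu+o(1)$ on $[0,1]$. Consequently,
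\[
p(1)-p(0)\le2\Phi(\nu/2)-1+2\epsilon+o(1)=\Psi(2\nu^2)+2\epsilon+o(1).
\]
Taking the supremum over $f$ and letting $\epsilon\downarrow0$ finishes the proof.\qed

\section{Technical Results for Gamma Regression}\label{app:gamma}

Given $R=r$, we apply Lemma~\ref{lem:tools} to $u=U^*$, for which $S=HV'(\xi)$. Integration by parts gives
\begin{equation}\label{eq:stein}
\E_rS=0,\qquad\Cov_r(S,u)=H,\qquad\E_r\bigl[uu^\intercal\ip bS\bigr]=0\quad(b\in\cE).
\end{equation}
The derivative of the conditional log density of $U$ with respect to $r$, in the direction $w\in\cE^\perp$, is $-\ip w{V'(\xi)-\E_rV'(\xi)}$. Therefore
\begin{equation}\label{eq:derivatives}
(\partial g)^\intercal=-\Cov_r\bigl(MV'(\xi),u\bigr)
\quad\text{and}\quad
\partial_w\Sigma=-\Cov_r\bigl(uu^\intercal,\ip w{V'(\xi)}\bigr).
\end{equation}
By \eqref{eq:fourth} and duality, every scalar $F$ satisfies
\begin{equation}\label{eq:dual}
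\|\Cov_r(uu^\intercal,F)\|_F^2\le C\Var_rF .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:structure}}

\emph{Part (i).} For $w\in\cE^\perp$, the gradient of $\ip w{V'(\xi)}$ in $u$ is $HD_{V''(\xi)-1}w$. Its conditional variance is thus at most $C\delta^2\|w\|^2$. The claims for $g$ and $\Sigma$ follow from \eqref{eq:derivatives} and \eqref{eq:dual}. The map $\Delta$ is $t$-Lipschitz.

\emph{Part (ii).} The Jacobian of $MV'(\xi)$ in $u$ is $MD_{V''(\xi)}H$. By \eqref{eq:comm}, a vector $v$ with iid coordinates satisfies $\|MD_vH\|_2^2=L\Var v_1$. This Jacobian therefore has norm at most $Ct\sqrt L$, and \eqref{eq:derivatives} and the Poincar\'e inequality give $\|g\|_2\le Ct\sqrt L$.

Put $v=V''(\xi)-1-t\xi$. Then
\[
\E_r[MD_{V''(\xi)}H]=tMD_rH+tMD_{g(r)}H+\E_r[MD_vH].
\]
The first term is $-(\partial g_0)^\intercal$. The other two have norm at most $Ct^2\sqrt L$, by $\|MD_gH\|_F\le\|g\|$ and \eqref{eq:V}. Lemma~\ref{lem:tools}(i) now gives $\|\partial(g-g_0)\|_2\le C\delta t\sqrt L$. Since $g$ and $g_0$ are centered, the same bound holds for $\|g-g_0\|_2$. A direct calculation gives
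\[
\Cov(g_0)=\frac{t^2}2K+\frac{t^2\kappa_4}4H(M^{\circ2})^2H,
\qquad0\preceq H(M^{\circ2})^2H\preceq K .
\]
Taking traces proves the claim about $\|g\|_2$. The claim about the covariance follows from
\[
\|\Cov(g)-\Cov(g_0)\|_F\le\bigl(\|\Cov(g)\|^{1/2}+\|\Cov(g_0)\|^{1/2}\bigr)\|g-g_0\|_2\le C\delta^2t\sqrt L .
\]

\emph{The addition formula.} For the remaining parts we need remainders of order $\sqrt A$, and here we use the exact form of the gamma density. Define $\omega$ by $\omega(0)=0$, $\omega'(0)=1$, and $\omega''(x)=te^{\theta(tx)}$, so that $\omega(x)=(e^{tx}-1)/t$ for $t|x|\le4\delta$. For a vector $z=z(R)$, write
\begin{equation}\label{eq:addition}
V'(\xi)=V'(z)+D_{V''(z)}\,\omega(\xi-z)+\mathbf e .
\end{equation}
Then $\mathbf e_i=0$ whenever $t|\xi_i|\le\delta$ and $t|z_i|\le2\delta$, and always $|\mathbf e_i|\le C(1+|\xi_i-z_i|^2)$. The coordinates of $\xi$ are sub-Gaussian, and by Jensen's inequality so are those of $\bar z\coloneqq\E[\xi\mid R]=R+g(R)$. Thus $\|\mathbf e\|_2$ is negligible whenever $t\|z-\bar z\|\le\delta$.

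The function $\omega'(x)-tx$ is $C\delta t$-Lipschitz. By \eqref{eq:comm} and \eqref{eq:pairs}, for every vector $v$,
\begin{equation}\label{eq:omega}
\|MD_{\omega'(v)}H-tMD_vH\|_F\le C\delta t\|MD_vH\|_F,
\quad\text{while}\quad
\E_r\|MD_uH\|_F^2\le CA .
\end{equation}

\emph{The score in $r$.} Let $p^*(u\mid r)$ be the conditional density of $U^*$, and put $x\coloneqq-\nabla_r\log p^*(u\mid r)\in\cE^\perp$. Define
\[
\cP F\coloneqq F-\E_rF-\Cov_r(F,u)\,S .
\]
This operator acts coordinatewise and commutes with multiplication by matrices that depend only on $r$. It satisfies $\E_r\|\cP F\|^2\le C\,\E_r\|F-\E_rF\|^2$, and $\cP S=0$ by \eqref{eq:stein}. Differentiating $p^*(u\mid r)\propto\exp\{-\sum_iV(u_i+g_i(r)+r_i)\}$ and using \eqref{eq:derivatives} gives
\[
x=\cP\bigl(MV'(\xi)\bigr)=\cP\bigl(V'(\xi)\bigr).
\]
Insert \eqref{eq:addition} with $z=\bar z$, and write $D=D_{V''(\bar z)}$. Then
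\[
MD^{-1}x=\cP\bigl(M\omega(u)\bigr)+MD^{-1}\cP\mathbf e .
\]
The left side differs from $x$ by at most $C\delta\|x\|$, since $x=Mx$. By \eqref{eq:omega} and the Poincar\'e inequality, replacing $M\omega(u)$ by $\frac t2Mu^2$ costs $C\delta t\sqrt A$. For $w\in\cE^\perp$, we have $\ip w{u^2}=\ip u{HD_wHu}$. The gradient of this function has mean zero, so Lemma~\ref{lem:tools}(i) gives
\[
\|\cP\ip w{u^2}-q(HD_wH)\|_2\le C\delta\|HD_wH\|_F .
\]
Sum over an orthonormal basis of $\cE^\perp$ and use \eqref{eq:A}. We obtain first $\|x\|_2\le Ct\sqrt A+o(1)$, and then
\begin{equation}\label{eq:score}
\sum_w\Bigl\|\ip wx-\frac t2\,q(HD_wH)\Bigr\|_2^2\le C\delta^2t^2A+o(1).
\end{equation}

\emph{Part (iii).} By \eqref{eq:stein} and \eqref{eq:derivatives}, $\partial_w\Sigma=-\Cov_r(uu^\intercal,\ip wx)$. On symmetric operators, the self-adjoint map $Q\mapsto\Cov_r(uu^\intercal,q(Q))$ has quadratic form $2\|Q\|_F^2(1+O(\delta))$, by Lemma~\ref{lem:tools}(iii). It is therefore within $C\delta$ of twice the identity. Together with \eqref{eq:dual} and \eqref{eq:score}, this gives
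\[
\sum_w\|\partial_w\Sigma+tHD_wH\|_2^2\le C\delta^2t^2A+o(1).
\]
Apply the Poincar\'e inequality to $\Sigma(R)+tHD_RH$.

\emph{Part (iv).} The conditional density of $J^{-1}U^*$ is $f(v\mid r)=p^*(J(r)v\mid r)\det J(r)$. At $u=Jv$,
\[
-\partial_w\log f=\ip wx+\nabla^*\bigl((\partial_wJ)J^{-1}u\bigr).
\]
Outside the exceptional event $t\max_i|R_i|>4\delta$, we have $\partial_wJ=-\frac t2HD_wH$. By Lemma~\ref{lem:tools}(ii), the last term is then $-\frac t2q(HD_wH)$, with an error of norm at most $C\delta t\|HD_wH\|_F$. It cancels the leading term in \eqref{eq:score}, leaving
\[
\E\|\nabla_r\log f\|^2\le C\delta^2t^2A+o(1).
\]
Given $J^{-1}U^*=v$, the law of $R$ has density proportional to $f(v\mid\cdot)$ with respect to $\cL(R)$. The logarithmic Sobolev inequality for $\cL(R)$ therefore bounds the mutual information between $J^{-1}U^*$ and $R$ by $C\delta^2t^2A+o(1)$. Pinsker's inequality completes the proof.\qed

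\subsection{The Exact MLE}

\begin{lemm}\label{lem:MLE}
Let $h\coloneqq(h_1,\dots,h_n)$, and suppose that $\varphi\|h\|\to0$ and $\varphi A=O(1)$. Choose $\delta=\max(\delta_0,C_0\varphi\|h\|)$. With probability tending to one, the error of $\hat\beta$ equals $U^*+a(R)$ for a function $a$ with $\|a-\E a\|_2\to0$.
\end{lemm}

\begin{proof}
Let $z(r)$ minimize $\sum_iV(z_i)$ over $r+\cE$, so that $HV'(z)=0$. The MLE in the altered model has error $W=\xi-z=U^*+a$, where $a=\bar z-z$. By \eqref{eq:V} and Taylor's theorem,
\[
|\E_rV'(\xi_i)-V'(\bar z_i)|\le Ct\,\Sigma_{ii}\le Cth_i .
\]
Since $H\E_rV'(\xi)=0$, strong convexity gives $\|a\|\le C\|HV'(\bar z)\|\le Ct\|h\|$. In particular, $t\|a\|\le\delta$. With probability tending to one, every coordinate of $\mu+tz$ thus lies in $[-4\delta,4\delta]$. On this event the original likelihood equation holds, and the two MLEs coincide by strict convexity.

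Put $D=D_{V''(z)}$ and $\Pi=(\partial z)^\intercal$. Differentiating $Mz=r$ and $HV'(z)=0$ gives $\Pi M=M$, $\Pi DH=0$, and $\|\Pi\|\le C$. By \eqref{eq:stein}, \eqref{eq:derivatives}, and \eqref{eq:addition},
\[
-(\partial a)^\intercal=\Pi\Cov_r\bigl(V'(\xi),u\bigr)=\Pi D\Cov_r\bigl(M\omega(W),u\bigr)+\Pi\Cov_r(\mathbf e,u).
\]
The Jacobian of $M\omega(W)$ in $u$ is $MD_{\omega'(W)}H$, and $\E_r[MD_WH]=MD_aH$ has Frobenius norm at most $\|a\|$. Lemma~\ref{lem:tools}(i) and \eqref{eq:omega} therefore give
\[
\|\partial a\|_2\le Ct^2\|h\|+C\delta t\sqrt A+o(1)\longrightarrow0 .
\]
The Poincar\'e inequality for $R$ proves the lemma.
\end{proof}

\end{document}
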